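# The Long-Run Price of a Warm Start in Replay-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay-based continual learner usually starts each task from its current weights and fits the new data together with a memory buffer. Exact analyses of overparameterized linear models show that, for a fixed number of tasks, the effect of label noise vanishes as the model grows. We ask whether a buffer can keep noise harmless over an unlimited number of tasks. If the buffer is managed without looking at labels, it cannot: for every feature distribution and buffer size, the long-run excess error is at least the noise variance $\sigma^2$, and this constant is sharp. If evictions may depend on labels, it can. With one sample per task and a buffer of size $M$, the smallest long-run excess error over all feature distributions and buffer rules is $\Theta(\sigma^2M^{-2/3})$. The lower bounds rest on the fact that a replay update preserves volume. The matching upper bound comes from a rule that holds each sample until the shared weights happen to explain its noise.

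## 1 Introduction

Continual learning (CL) trains one model on a sequence of tasks, and replaying stored samples is a standard defense against forgetting. Banayeeanzade, Soltanolkotabi and Rostami (2025) analyzed two overparameterized linear replay learners. The *pure replay* learner restarts from zero at every task. The *implicit regularization+replay* learner, which we call *warm-started*, moves to the nearest weights that fit both the new data and the buffer. They computed the errors of both for isotropic Gaussian features and a buffer chosen independently of the data.

The two learners treat discarded samples differently. The pure replay learner forgets their noise at once, whereas the warm-started learner still carries it in its weights. On a single dataset, a favorable covariance can make memorized noise harmless. Can a favorable feature distribution, together with a good choice of what to store, do so indefinitely for the warm-started learner? Our answers are as follows.

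- For rules that ignore labels, the average excess error over $T$ tasks of $n$ samples in dimension $p$ is at least $\sigma^2\big(1-\frac{p\log(T+1)}{nT}\big)$. The features need only have second moments.
- For arbitrary rules with buffer size $M$, the long-run excess error is at least $\frac{\sigma^2}{75}\big(\frac{n}{M+n}\big)^{2/3}$.
- For $n=1$, we construct features and a rule that attain this rate up to a constant. The timing of evictions alone can therefore make a learner that interpolates every noisy sample nearly Bayes optimal.

## 2 Related Work

**Continual Linear Regression.** Evron et al. (2022) studied forgetting without noise, and Lin et al. (2023) gave exact isotropic formulas without replay. Zhao et al. (2024) bounded the error of sequential interpolation from below using only the latest task. For isotropic features their bound is of order $\sigma^2n/p$, which vanishes with overparameterization. Deng et al. (2025) and He et al. (2026) analyze replay with isotropic Gaussian features and data-independent memory. Mahdaviyeh et al. (2025) show that replay can increase forgetting, and Zheng et al. (2026) analyze two sample scores in a two-task model. To our knowledge, no earlier result bounds the effect of noise uniformly over feature distributions and buffer rules.

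**Benign Overfitting and Warm Starts.** Bartlett et al. (2020) characterized when minimum-norm interpolation is nearly optimal. Our first bound places warm-started replay, at best, in the tempered regime of Mallinar et al. (2022). Ash and Adams (2020) observed empirically that warm starts can hurt generalization.

**Adaptive Filtering and Entropy Arguments.** With a sliding buffer and $n=1$, the warm-started learner is the affine projection algorithm (Ozeki and Umeda, 1984). Energy conservation gives steady-state errors of such filters under simplifying assumptions, including a value near $\sigma^2$ for normalized LMS with unit step (Yousef and Sayed, 2001). We use conservation of volume instead, in the spirit of Bode-type limits in control (Martins and Dahleh, 2008). Our second lower bound compares a feedback process with a time-reversed one, an idea borrowed from the analysis of Maxwell's demon (Sagawa and Ueda, 2010).

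## 3 Theoretical Results on Label-Blind Replay

### 3.1 Problem Formulation

**Data Model.** Task $t$ supplies a set $\mathcal D_t$ of $n$ samples, with features $X_t\in\mathbb R^{p\times n}$ and labels
$$y_t=X_t^\top w_t^*+z_t .$$
The task vectors $w_t^*$ are arbitrary and deterministic. All feature vectors are i.i.d. from a distribution $\mu$ with finite, positive definite $\Sigma=\mathbb E[xx^\top]$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the features.

**Buffer Rules.** Set $A_0=\emptyset$. At step $t$, a *rule* chooses a buffer $B_t\subseteq A_{t-1}$ with $|B_t|\le M$, and the *active set* is $A_t=B_t\cup\mathcal D_t$. The rule may use $\mathcal D_1,\dots,\mathcal D_t$ and independent randomness. We require the features in $A_t$ to be linearly independent almost surely, so that noisy labels can be fitted.

A rule is *label-blind* if it uses only the features and its own randomness. Examples include reservoir sampling, first-in-first-out (FIFO), selection by feature diversity, and keeping the first $m$ samples of every task.

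**Warm-Started Learner.** Starting from $w_0=0$,
$$w_t=\arg\min_w\|w-w_{t-1}\|_2\quad\text{s.t.}\quad x^\top w=y\ \text{ for all }(x,y)\in A_t. \tag{1}$$

**Excess Error.** Write $\|v\|_\Sigma^2=v^\top\Sigma v$. The average generalization error $G(w)=\frac1T\sum_{i\le T}\|w-w_i^*\|_\Sigma^2$ is minimized at $\bar w=\frac1T\sum_i w_i^*$. We study
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\,G(w_t)-G(\bar w)=\frac1T\sum_{t=1}^T\mathbb E\|w_t-\bar w\|_\Sigma^2 .$$
The following known result serves as a baseline.

**Theorem 3.1** (Lin et al., 2023). *If $\mu=\mathcal N(0,I_p)$, $M=0$, $p\ge n+2$ and all $w_t^*=w^*$, then*
$$\mathbb E\|w_t-w^*\|^2=\Big(1-\frac np\Big)^t\|w^*\|^2+\Big(1-\Big(1-\frac np\Big)^t\Big)\frac{p\sigma^2}{p-n-1}.$$

### 3.2 Main Results on Label-Blind Rules

**Theorem 3.2.** *For every feature distribution, task sequence, buffer size and label-blind rule,*
$$\mathcal E_T\ \ge\ \sigma^2\Big(1-\frac{p\log(T+1)}{nT}\Big).$$
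*For FIFO, the final error $\mathbb E\|w_T-\bar w\|_\Sigma^2$ obeys the same bound, with $T$ on the right replaced by $T-\lceil M/n\rceil$ whenever this is positive.*

All proofs are in Appendix A. The theorem has three consequences.

1. **Overparameterization only postpones the noise.** Once $nT\gg p\log T$, the average test loss, including the irreducible $\sigma^2$, is at least $(2-o(1))\sigma^2$.
2. **The constant is sharp.** By Theorem 3.1, isotropic features with no buffer approach the bound when $p\gg n$. No covariance and no label-blind buffer can lower this floor.
3. **The warm start is responsible.** With identical tasks and a full FIFO buffer, pure replay is the minimum-norm interpolator of $M+n$ i.i.d. samples. For suitable $\Sigma$ and large $M$, its excess error stays arbitrarily small (Bartlett et al., 2020). On the same data, the warm-started learner pays at least $\sigma^2$ in the long run.

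## 4 Theoretical Results on Label-Aware Replay

A rule that sees labels can use its evictions to steer the weights. We first bound how much this can achieve. Let $\operatorname{cond}(\Sigma)$ denote the condition number.

**Theorem 4.1.** *If $nT\ge p\log(4T\operatorname{cond}(\Sigma))$, then every rule satisfies*
$$\mathcal E_T\ \ge\ \frac{\sigma^2}{75}\Big(\frac{n}{M+n}\Big)^{2/3}.$$

**Theorem 4.2.** *There are absolute constants $C,M_0$ with the following property. Let $n=1$, $M\ge M_0$ and $R>0$. There exist a finitely supported $\mu$ and a rule with buffer size $M$ such that*
$$\limsup_{T\to\infty}\mathcal E_T\le C\sigma^2M^{-2/3}$$
*whenever all tasks share a vector $w^*$ supported on the first two coordinates with $\|w^*\|\le R\sigma$. The rule knows $\mu$ and $\sigma$, but not $w^*$.*

Informally, the exponent arises as follows. To reach error $\epsilon\sigma^2$, the rule must remove $\frac12\log\frac1\epsilon$ nats of noise entropy per sample. In addition, every evicted input is one on which the model errs by about $\sigma$. Such inputs have probability $O(\epsilon)$, which costs another $\log\frac1\epsilon$ nats. An eviction supplies about $\log M$ nats, so $\epsilon\gtrsim M^{-2/3}$.

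Conversely, the rule of Theorem 4.2 stores about $M$ samples and then lets the shared weights jump through about $L$ random values. It evicts each sample when one of these values explains its noise to accuracy about $1/L$. The cost is $L/M+1/L^2$, which is smallest at $L\asymp M^{1/3}$.

This effect cannot be seen in the usual isotropic setting.

**Proposition 4.3.** *Let $\mu=\mathcal N(0,I_p)$ and $p\ge M+n+2$. Suppose $B_t$ is chosen before $\mathcal D_t$ is revealed, possibly using labels, and $|B_t|=M$ from a fixed time on. Then $\liminf_T\mathcal E_T\ge\sigma^2\frac{p-M}{p-M-n-1}$.*

## 5 Conclusion

Over a long task sequence, a warm-started interpolating learner pays for the noise it has memorized. With one sample per task, the best achievable excess error is $\sigma^2$ for label-blind buffers of any size, and $\Theta(\sigma^2M^{-2/3})$ for label-aware buffers. Benign overfitting can thus be sustained indefinitely, but only if evictions depend on the labels. Appendix B discusses the scope of these results.

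## Appendix A: Proof of Theorems

### A.1 A Useful Lemma

Let $N=nT$. Let $X\in\mathbb R^{p\times N}$ and $y,z\in\mathbb R^N$ stack all tasks. Let $o_t=X_t^\top w_{t-1}$ be the predictions on task $t$ before it is learned. With $\Pi_t$ the orthogonal projector onto the span of the features in $B_t$, define
$$K_t=(I-\Pi_t)X_t\big(X_t^\top(I-\Pi_t)X_t\big)^{-1}.$$
This matrix depends only on the features in $A_t$, and $X_t^\top K_t=I$.

**Lemma A.1.** *Fix the features and the indices of the active sets, and allow any $w_0$.*

*(i) $w_t=w_{t-1}+K_t(y_t-o_t)$ and $w_{t-1}=w_t+K_t(o_t-X_t^\top w_t)$.*

*(ii) The linear map $(w_0,y)\mapsto(w_T,o)$ has determinant $\pm1$.*

*(iii) For fixed $w_0$, the affine map $y\mapsto X^\top w_T-o$ has Jacobian determinant $1$.*

*Proof.* Since $w_{t-1}$ already fits $B_t$, the increment is the shortest vector orthogonal to the buffer features that corrects the residual $r_t=y_t-o_t$. This vector is $K_tr_t$. Together with $X_t^\top w_t=y_t$, this gives (i).

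By (i), the map $(w_{t-1},y_t)\mapsto(w_t,o_t)$ is its own inverse. Composing these maps gives (ii).

For (iii), the map $y\mapsto r$ is block lower triangular with identity diagonal. Moreover,
$$X_t^\top w_T-o_t=r_t+\sum_{s>t}X_t^\top K_sr_s$$
is block upper triangular in $r$ with identity diagonal. ∎

### A.2 Proof of Theorem 3.2

Given the features and the rule's randomness, $w_t=\Gamma_ty$ for a fixed matrix $\Gamma_t$. Put $V_t=\mathbb E\|\Sigma^{1/2}\Gamma_t\|_F^2$. The bias–variance decomposition gives $\mathbb E\|w_t-\bar w\|_\Sigma^2\ge\sigma^2V_t$.

Write $o=Oy$, so that $O$ has block rows $X_t^\top\Gamma_{t-1}$. Since $X_t$ is independent of $\Gamma_{t-1}$, we have $\mathbb E\|O\|_F^2=n\sum_{t<T}V_t$.

Let $\nu=n(T+1)$. By Lemma A.1(iii),
$$\det\begin{pmatrix}I_p&\nu^{1/2}\Sigma^{1/2}\Gamma_T\\ \nu^{-1/2}X^\top\Sigma^{-1/2}&O\end{pmatrix}=\det(O-X^\top\Gamma_T)=\pm1 .$$
Fischer's inequality, applied to the Gram matrix of the rows, yields
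$$0\le\log\det\big(I+\nu\Sigma^{1/2}\Gamma_T\Gamma_T^\top\Sigma^{1/2}\big)+\log\det\big(\nu^{-1}X^\top\Sigma^{-1}X+OO^\top\big).$$
A positive definite $k\times k$ matrix $B$ satisfies $\log\det B\le k\log a+\operatorname{tr}B/a-k$ for all $a>0$. Use $a=T+1$ in the first term and $a=1$ in the second, and take expectations:
$$0\le p\log(T+1)+\frac p{T+1}+nV_T-p+\frac{Tp}{T+1}+n\sum_{t<T}V_t-N .$$
Hence $n\sum_{t\le T}V_t\ge N-p\log(T+1)$, which is the first claim.

For FIFO, let $t_0=\lceil M/n\rceil$. Apply the same argument to the tasks after $t_0$, taking Jacobians only with respect to their labels. The sequence $(X_t,K_t)_{t>t_0}$ is stationary, so the contribution of $y_s$ to $V_t$ depends only on $t-s$. Thus $V_t$ is nondecreasing, and its last value is at least its average. ∎

### A.3 Proof of Theorem 4.1

We may assume $\mathcal E_T<\infty$. It is positive because $w_1$ fits noisy labels. Put $\varepsilon=4\mathcal E_T$, and let $\varphi(\cdot\,;C)$ denote the $\mathcal N(0,C)$ density.

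**A perturbed learner.** Draw an independent $\xi\sim\mathcal N(0,\rho^2I)$ with $\rho^2=\mathcal E_T/(p\|\Sigma\|)$. Run (1) from $\tilde w_0=\xi$, using the active sets of the original learner. Projections are nonexpansive, so $\|\tilde w_t-w_t\|\le\|\xi\|$.

In this proof, put $e_t=\tilde w_t-\bar w$ and $o_t=X_t^\top\tilde w_{t-1}$. Put $m_1=0$ and $m_t=X_t^\top\bar w$ for $t\ge2$. Since $X_t$ is independent of $\tilde w_{t-1}$,
$$\sum_{t=1}^T\mathbb E\|e_t\|_\Sigma^2\le T\varepsilon,\qquad \sum_{t=1}^T\mathbb E\|o_t-m_t\|^2\le\tfrac54N\varepsilon. \tag{2}$$

**Schedules.** Let $I_t$ index the samples in $A_t\setminus B_{t+1}$, where $B_{T+1}=\emptyset$, and let $k_t=|I_t|$. The *schedule* $S=(I_1,\dots,I_T)$ partitions the $N$ samples. The weights
$$\omega(S)=\prod_t2^{-k_t-1}\binom{|A_t|}{k_t}^{-1}$$
sum to at most one over all schedules.

**A backward process.** Define $\tau(x,e)=(x^\top e)^2/\|e\|_\Sigma^2$ and $\tau(x,0)=1$, so that $\int\tau(x,e)\,d\mu(x)=1$. Fix a schedule $s$. Given arbitrary $(X,v_T,o)$, define
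$$v_{t-1}=v_t+K_t(o_t-X_t^\top v_t),$$
with $K_t=0$ wherever it is undefined. Set
$$q_s(X,v_T,o)=\varphi\Big(v_T-\bar w;\tfrac{T\varepsilon}p\Sigma^{-1}\Big)\prod_{t=1}^T\Big[\varphi(o_t-m_t;\varepsilon I)\prod_{i\in I_t}\tau(x_i,v_t-\bar w)\Big].$$
The vector $v_t$ depends only on $v_T$, on $o_{t+1},\dots,o_T$, and on the features indexed by $I_{t+1},\dots,I_T$. The vector $m_t$ depends only on features indexed by $I_t,\dots,I_T$. Integrate successively over $o_1$, the features in $I_1$, $o_2$, the features in $I_2$, and so on, and finally over $v_T$. Each integration removes a factor of total mass one. So $q_s$ is a probability density with respect to $\mu^{N}\otimes\text{Lebesgue}$.

Define
$$Z=\frac{\omega(S)\,q_S(X,\tilde w_T,o)}{\varphi(\xi;\rho^2I)\,\varphi(z;\sigma^2I)} .$$
Bound $Z$ by the sum of the corresponding expressions over all fixed schedules with linearly independent active sets. For each of these, $(\xi,z)\mapsto(\tilde w_T,o)$ preserves Lebesgue measure by Lemma A.1(ii). Hence $\mathbb EZ\le\sum_s\omega(s)\le1$, and $\mathbb E\log Z\le0$.

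**Evaluating the logarithm.** On the realized path, $v_t=\tilde w_t$ by Lemma A.1(i), and $x_i^\top e_t=y_i-x_i^\top\bar w$ for $i\in I_t$. We split $\mathbb E\log Z$ into four parts.

- By (2), the densities of $\tilde w_T$ and $\xi$ contribute at least $-\frac p2\log(4T\operatorname{cond}(\Sigma))\ge-N/2$.
- By (2), the densities of $o$ and $z$ contribute at least $-\frac N2\log(\varepsilon/\sigma^2)-N/8$.
- The numerators of $\tau$ contribute $\sum_i\mathbb E\log(y_i-x_i^\top\bar w)^2\ge N(\log\sigma^2-1.28)$. This holds because shifting a centered Gaussian stochastically increases its absolute value, and $\mathbb E\log\chi_1^2>-1.28$.
- The remaining part is minus the expectation of
$$-\log\omega(S)+\sum_tk_t\log\|e_t\|_\Sigma^2\le 2N\log2+N\log\frac{(M+n)\varepsilon}{n}+\sum_t\frac{n\|e_t\|_\Sigma^2}{\varepsilon}.$$
Here we used $\binom ak\le(\mathrm ea/k)^k$, and $k\log(\mathrm eu/k)\le u$ with $u=n\|e_t\|_\Sigma^2/\varepsilon$. By (2), the last sum has mean at most $N$.

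Adding these parts and dividing by $N$ gives
$$\tfrac32\log(\varepsilon/\sigma^2)\ge-\log\tfrac{M+n}n-4.3 .$$
Since $\frac14\mathrm e^{-8.6/3}>\frac1{75}$, the theorem follows. ∎

### A.4 Proof of Theorem 4.2

Rescale so that $\sigma=1$. Let $J$ be the largest integer with $2^{9J+1}\le M$, and let $d=2^{J^2}$. A constant $\lambda\ge2$ is fixed in Step 4, and $J$ is large in terms of $\lambda$. The constants $c,C$ are absolute, $C_\lambda$ depends only on $\lambda$, and $C_J$ depends only on $J,\lambda,R$.

**Features.** Let
$$u_1=(1,0),\quad u_2=(1,1/\lambda),\quad u_3=(0,1),\quad u_4=(1/\lambda,1).$$
Any two of these have determinant of magnitude in $[1/\lambda,1]$. In the basis $(u_1,u_2)$, the coefficients of $u_3$ and $u_4$ have magnitudes in $[\lambda/2,\lambda]$. The same holds with the two pairs exchanged.

A sample independently draws a *level* $\ell\in\{0,\dots,J\}$ with probability $\pi_\ell\propto2^{-7\ell}$, a uniform *type* $i\in\{1,2,3,4\}$, and a uniform $j\in[d]$. We call $\kappa=(\ell,i)$ its *class* and $x=(\ell,i,j)$ its *cell*. A cell has probability $\mu_\ell=\pi_\ell/(4d)$.

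The feature vector equals $8^\ell u_i$ on the first two coordinates. If $\ell<J$, it also has the entry $\gamma^{\ell+1}$ on a coordinate private to its cell, where $\gamma>0$ is small. All other entries are zero.

Let $a$ be the first two coordinates of $w-w^*$. Let $g_x$ be $\gamma^{\ell+1}$ times the private weight of cell $x$, with $g_x=0$ at level $J$. The prediction error on $x$ is $8^\ell u_i^\top a+g_x$. Every active sample $s$ therefore satisfies
$$8^\ell u_i^\top a+g_x=z_s. \tag{3}$$

**Timetable.** Time is divided into cycles. A cycle begins with a *collection* of $2^{9J}$ steps at threshold $\theta=J$. It continues with *stages* $\theta=J,J-1,\dots,1$. Stage $\theta$ has threshold $\theta$ and consists of $L_\theta=2^{3J-2\theta}$ *rounds* of $2^{7\theta}$ steps each. The cycle length $P$ satisfies $2^{9J}\le P\le M-2$.

**Rule.** The active set consists of at most two *pins*, of different types, and of *waiting* samples. The *rank* of a pin is the minimum of its level and the current threshold.

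The *rival* of a new sample is the pin of its own type, if there is one. Otherwise, if there are two pins, the rival is the one of lower rank, or the older one in a tie. In the remaining case there is no rival.

1. If the new sample has no rival, or its level is at least its rival's rank, it becomes a pin and the rival is evicted. Otherwise it is *admitted* as waiting, and any waiting sample in the same cell is evicted. These evictions precede the update.
2. A sample of level $\theta-1$ admitted during stage $\theta$ is *late*. It is evicted right after its own update.
3. Number the rounds of stage $\theta$ backwards, $m=L_\theta,\dots,1$. After round $m$, evict every waiting sample of level $\theta-1$ that passes the test $|g_x|\le\eta_m:=\min(1,L_\theta/m^2)$. After the last round, the remaining waiting samples of this level *time out* and are evicted.

No waiting sample outlives its cycle, so the buffer size is at most $M$.

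**Step 1: Structure of the active set.** Say that a waiting sample *needs* the pin of its own type if there is one, and both pins otherwise. The rule maintains the following invariant.

> (I) The level of a waiting sample is below the rank of every pin it needs.

This holds at admission. A replacement never lowers the rank of the replaced pin. If it changes that pin's type, every affected waiting sample needed the rival, which had the lower rank, so its level is below both new ranks. Rules 2 and 3 preserve (I) when the threshold drops.

By (I) and rule 1, active samples occupy distinct cells. Those of level $J$ are pins of different types. The active features are therefore linearly independent.

Suppose a sample of type $i$ and level at least $\ell$ arrives during a collection. For the rest of that collection, either there is a type-$i$ pin of level at least $\ell$, or both pins have level at least $\ell$. After two such arrivals of different types, both pins have level at least $\ell$, and they keep level at least $\min(\ell,\theta)$ for the rest of the cycle. So at step $k$ of a cycle, for $\ell<\theta$ and conditionally on all earlier cycles,
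$$\Pr(\text{fewer than two pins, or a pin of level}\le\ell)\le C\exp(-ck2^{-7\ell}). \tag{4}$$

In particular, with probability at least $1/2$, both pins have level $J$ by the middle of the collection. Each cycle thus admits a sample at a given cell $x$ of level $\ell<J$ with conditional probability at least $c\mu_\ell P$. With $\mathcal F_s$ the history up to time $s$, this gives
$$\Pr(\text{no admission at }x\text{ in }(s,t]\mid\mathcal F_s)\le C\mathrm e^{-c\mu_\ell(t-s)}. \tag{5}$$

We will use the following consequence.

> (A) Fix $t$ and a class of level $\ell<J$. Give each admitted sample of this class a nonnegative weight, determined by the end of its cycle. Suppose the weights in each cycle have expected sum at most $\omega\pi_\ell P$. Give each cell the weight of its last admission up to time $t$, or zero if there is none. Then the expected average weight of the $d$ cells is at most $C\omega$.

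To see this, apply (5) from the end of each cycle. The resulting survival bounds sum over cycles to at most $C/(\mu_\ell P)$, and $\pi_\ell=4d\mu_\ell$.

**Step 2: Private weights of pins barely move.** We claim that for any $\delta>0$ and small enough $\gamma$, an update with residual $r$ changes $g_x$ by at most $\delta|r|$ at every pin. Inactive cells do not change at all.

The increment is a combination of the active features, with coefficients $\alpha_x$. Thus $\Delta a=\sum_x8^{\ell}\alpha_xu_{i}$, and $\Delta g_x=\gamma^{2\ell+2}\alpha_x$ for $\ell<J$. Let $h$ be the largest $|\Delta g_x|$ over the pins. The vector $\Delta a$ lies in the span of the pins' vectors $u_i$, so the interpolation constraints give
$$\|\Delta a\|+\sum_{x\text{ waiting}}|\Delta g_x|\le C_J(|r|+h).$$
Expanding $\Delta a$ in the pins' vectors gives, for a pin $x'$,
$$|\alpha_{x'}|\le C_J\Big(\|\Delta a\|+\sum_{x\text{ needs }x'}|\alpha_x|\Big).$$
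By (I), each such $x$ has a lower level than $x'$. Hence $h\le C_J\gamma^2(|r|+h)$, which proves the claim.

Define the *deposit* $b_x(t)$ as the value of $g_x$ after the last update, up to time $t$, in which $x$ was waiting. Set it to zero if there is none. Then
$$|g_x(t)-b_x(t)|\le U_t:=\delta\sum_{s\le t}|r_s|\,\mathbf 1\{\text{some cell of level}<J\text{ has no admission in }(s,t]\}.$$
Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. By (5), $\|U_t\|_J\le\delta C_J\max_{s\le t}\|r_s\|_J$.

**Step 3: A crude moment bound.** Put $\|b_\kappa(t)\|_q^q=d^{-1}\sum_{x\in\kappa}\mathbb E|b_x(t)|^q$. If the latest arrival of class $\kappa$ up to time $t$ occurred at time $s$ in cell $x$, set $\zeta_\kappa(t)=|z_s|+|b_x(s-1)|$. Set it to zero if there was no arrival. Summing over $s$ and using independence of the arrivals gives
$$\|\zeta_\kappa(t)\|_q\le\sqrt q+\max_{s<t}\|b_\kappa(s)\|_q. \tag{6}$$
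A pin is always the latest arrival of its class. While there is only one pin, $a$ moves only along that pin's vector $u_i$. So (3) implies
$$\|a_t\|\le C\lambda\Big(U_t+\sum_{\text{pins }\kappa=(\ell,i)}8^{-\ell}\zeta_\kappa(t)\Big)+R\,\mathbf 1\{\text{fewer than two pins}\}. \tag{7}$$
Let $Y_\ell(t)=\sum_{\ell'>\ell}\sum_i8^{\ell-\ell'}\zeta_{(\ell',i)}(t)$. By (3) and (I), a sample $s$ of level $\ell$ that is waiting at time $t$ satisfies
$$|g_x(t)|\le|z_s|+C\lambda\big(Y_\ell(t)+U_t\big). \tag{8}$$

We claim that for small enough $\delta$, and for all $t$ and $\kappa$,
$$\|U_t\|_J\le1/d,\qquad\|b_\kappa(t)\|_J\le(C\lambda)^J. \tag{9}$$
Suppose the first bound holds up to time $t$. Let $Q_\ell$ be the maximum of $\|b_\kappa(s)\|_J$ over $s\le t$ and classes of level $\ell$. Apply (A), using as weight the $J$-th power of the right side of (8), maximized over the times up to $t$ in the sample's cycle. Since $(P/\pi_\ell)^{1/J}\le C$, (6) gives
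$$Q_\ell\le C\lambda\big(\sqrt J+\max_{\ell'>\ell}Q_{\ell'}\big),\qquad Q_J=0.$$
This proves the second bound up to time $t$. Then (7) gives $\|r_{t+1}\|_J\le C_J$, and so $\|U_{t+1}\|_J\le\delta C_J\le1/d$. This closes the induction and fixes $\delta$, and hence $\gamma$.

**Step 4: Most deposits are small.** Call stage $\theta$ *ready* if, at its start, there are two pins of level at least $\theta$, and at least half the cells of each level-$\theta$ class have $|b_x|\le1$. These deposits do not change during the stage. Call the stage *good* if it is ready and $U_t\le2^{-4J}$ throughout.

Condition on the history at the start of a ready stage, and fix a waiting sample $s$ of level $\theta-1$. By symmetry, assume its type is 3 or 4. In each round, the following occurs with probability at least $c$: exactly two arrivals have level at least $\theta$, they have classes $(\theta,1)$ and $(\theta,2)$, and their cells have deposits $|b'|,|b''|\le1$.

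These two samples are then the pins at the end of the round. If $s$ is still waiting, (3) shows that its $g_x$ is within $\lambda U_t/4$ of
$$z_s-\tfrac18\big[\alpha'(z'-b')+\alpha''(z''-b'')\big],\qquad|\alpha'|,|\alpha''|\in[\lambda/2,\lambda].$$
Here $z',z''$ are the fresh noises of the pins. This quantity is conditionally Gaussian, with standard deviation in $[\lambda/16,\lambda/4]$ and mean of magnitude at most $|z_s|+\lambda/4$.

Thus round $m$ produces such a value in $[-\eta_m/2,\eta_m/2]$ with probability at least $f(z_s)\eta_m$, where $f(z)=(c/\lambda)\mathrm e^{-Cz^2/\lambda^2}$. These events are conditionally independent across rounds. In a good stage, each forces $s$ to pass the test if it is still waiting, because $\eta_m\ge2^{-3J}$.

Write $L=L_\theta$ and let $4/L\le v\le1$. The rounds with $\sqrt{L/v}\le m\le2\sqrt{L/v}$ have $\eta_m\le v$ and $\sum\eta_m\ge\sqrt{Lv}/8$. Consider the event that the stage is good and that $s$ either times out or passes the test with $|g_x|>v$. Its conditional probability is at most $\exp(-f(z_s)\sqrt{Lv}/8)$. For $\beta=c\lambda^2$ with $c$ small, $\mathbb Ef(z)^{-2\beta}<\infty$, so
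$$\mathbb E\exp\big(-f(z)\sqrt{Lv}/8\big)\le C_\lambda(Lv)^{-\beta}. \tag{10}$$
Admission does not depend on a sample's own noise. The expected number of such samples per class and cycle is therefore at most $\pi_{\theta-1}P$ times (10).

At time $t$, classify each cell that has had an admission by its last one. The cell is *late* if that sample was late. It is *regular* if the sample has passed the test and its stage is good. Otherwise it is *exceptional*: the sample is still waiting, has timed out, or belongs to a stage that is not good.

Let $\psi_\ell$ be the supremum, over times and level-$\ell$ classes, of the expected fraction of exceptional cells. Note that $\psi_J=0$. Let $\chi_\theta$ be the supremum over cycles of the probability that stage $\theta$ is not good. We show that
$$\psi_\ell\le C\chi_{\ell+1}+C_\lambda2^{-\beta J},\qquad \chi_\ell\le4\psi_\ell+C_\lambda2^{-\beta J}. \tag{11}$$

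For the first inequality, at most $P$ cells are waiting. Timeouts are bounded by (A) and (10), with $v=1$ and $L\ge2^J$. A class has more than $\pi_\ell P$ arrivals in a cycle with probability at most $\mathrm e^{-c4^J}$. Its expected number of admissions per cycle whose stage is not good is therefore at most $\pi_\ell P\chi_{\ell+1}+P\mathrm e^{-c4^J}$, and (A) applies again.

For the second inequality, (4) and (9) show that the conditions on the pins and on $U_t$ fail with probability at most $C\mathrm e^{-cJ^2}$. A cell with $|b_x|>1$ is late or exceptional. By Markov's inequality, a given class has more than $d/4$ exceptional cells with probability at most $4\psi_\ell$. To cover all four classes at once, we define $\psi_\ell$ from here on as the sum of the four class-wise suprema, which changes only the constants in the first inequality.

To count late cells, consider the last $\lceil J^2/\mu_\ell\rceil$ steps, or all steps if there are fewer. By (5), the expected fraction of cells whose last admission precedes this window is at most $C\mathrm e^{-cJ^2}$. Within the window, the number of arrivals of the class during stages $\ell+1$ is binomial with mean at most $CJ^22^{-J}d$. So more than $d/4$ cells are late with probability at most $C\mathrm e^{-cJ^2}$. This proves (11).

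Iterating (11) gives $\psi_\ell\le C_\lambda C^J2^{-\beta J}$. Let $q\in\{2,4\}$. By (9) and Cauchy–Schwarz, exceptional cells contribute at most $(C\lambda)^{4J}\psi_\ell^{1/2}$ to $\|b_\kappa(t)\|_q^q$. Since $\beta=c\lambda^2$, we can fix $\lambda$ so that $\beta>2$ and this contribution is at most $C_\lambda2^{-7J}$. From now on, $\lambda$ is an absolute constant.

By (A) and integration of (10) over $v$, regular cells contribute at most $CL_{\ell+1}^{-2}\le C2^{-6J+4\ell}$.

For a late sample $s$, apply (8) at time $s$. There $Y_\ell(s)=Y_\ell(s-1)$, and the latter is independent of the arrival. Stage $\ell+1$ occupies a fraction at most $C2^{-6J+5\ell}$ of the cycle. Using (A), (6) and (9) for the late cells, and adding the three contributions, we obtain
$$\|b_\kappa(t)\|_q^q\le C2^{-6J+5\ell}\Big(1+\max_{\kappa'\text{ of level}>\ell}\ \sup_s\|b_{\kappa'}(s)\|_q^q\Big).$$
The prefactor is at most $1/2$ for large $J$. Downward induction on $\ell$ yields
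$$\|b_\kappa(t)\|_q^q\le C2^{-6J+5\ell},\qquad\|\zeta_\kappa(t)\|_4\le C. \tag{12}$$

**Step 5: The error.** Since $\sum_\ell\pi_\ell64^\ell\le2$, (9) and (12) give
$$\mathbb E\|w_t-w^*\|_\Sigma^2\le C\,\mathbb E\|a_t\|^2+C\sum_\ell2^{-7\ell}2^{-6J+5\ell}\le C\,\mathbb E\|a_t\|^2+C2^{-6J}.$$
Suppose $t$ is step $k$ of a cycle and has threshold $\theta$. By (7), (4), (12) and Hölder's inequality,
$$\big(\mathbb E\|a_t\|^2\big)^{1/2}\le C8^{-\theta}+C\sum_{\ell<J}8^{-\ell}\exp(-ck2^{-7\ell})+R2^{1-t}.$$
Over one cycle, the squares of the first term sum to at most $C\big(2^{3J}+\sum_\theta2^{3J-\theta}\big)\le C2^{3J}$. By Minkowski's inequality, the squares of the second sum to at most $C\big(\sum_{\ell<J}2^{\ell/2}\big)^2\le C2^J$. The third term does not affect the long-run average.

Dividing by $P\ge2^{9J}$ gives $\limsup_T\mathcal E_T\le C2^{-6J}\le CM^{-2/3}$. ∎

### A.5 Proof of Proposition 4.3

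Put $k=p-M$ and $e_t=w_t-\bar w$, and condition on the past and on $B_t$. The range of $K_t$ is a uniformly random $n$-dimensional subspace of a fixed $k$-dimensional space.

The component of $e_t$ orthogonal to this range is unchanged by the update, so it has mean square at least $(1-n/k)\|e_{t-1}\|^2$. The component within the range is $K_tz_t$ plus a vector independent of $z_t$. The mean of the inverse Wishart distribution then gives
$$\mathbb E\|e_t\|^2\ge\Big(1-\frac nk\Big)\mathbb E\|e_{t-1}\|^2+\frac{n\sigma^2}{k-n-1}.$$
Iterating from a nonnegative value proves the claim, uniformly in $\bar w$. ∎

## Appendix B: Limitations and Future Work

The results concern linear models that fit the entire buffer exactly, with one feature distribution shared by all tasks. They do not cover weight decay, early stopping, or methods that replay only part of their memory and later return to the rest. We report no experiments.

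The matching construction is proved only for $n=1$. It uses a specially designed, badly conditioned distribution in dimension $2^{O(\log^2M)}$. It determines the best possible rate, but it is not a practical recipe. Two questions remain open: whether $(n/M)^{2/3}$ is attainable for larger $n$, and how much label-aware eviction can gain for anisotropic Gaussian features.
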